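# The Sample Complexity of Verifying Actionable Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Advice derived from a classifier is useful only if it changes the true class probabilities. Friedbaum, Adiga and Tandon proposed checking this with a learned verifier. Their guarantee covers natural data, whereas the verifier's inputs come from a search that restarts until it passes. We determine, up to logarithmic factors, how many labeled examples it takes to withstand such a search. We assume only that the set of inputs that truly miss the target belongs to a known family. The probabilities are otherwise arbitrary. Suppose each individual may receive false advice with probability at most $\eta$, and the verifier may reject natural inputs of total value at most $\beta$. Then, for every family, $\tilde\Theta(u/\beta^2)$ examples are necessary and sufficient, where $u$ is the VC dimension of unions of $\lceil 1/\eta\rceil$ of its members. The upper bound allows a search that sees the verifier, the data and the true probabilities. The lower bound holds for a search that ignores all three. Our main tool is a confidence set, built from noisy labels by an entropy argument, whose members remain accurate when many of them are united.

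## 1. Introduction

Algorithmic recourse tells a person how to obtain a better decision from a classifier (Wachter et al., 2017; Ustun et al., 2019). Such advice can win a loan without making repayment any more likely, either because it changes features with no causal effect (König et al., 2023) or because it exploits an error of the classifier. Friedbaum et al. (2024) isolated the second danger. They defined *Trustworthy Actionable Perturbations* (TAP) through the true class probabilities, and proposed generating a candidate, testing it with a learned verifier, and restarting on rejection. They argued that this should be easier than detecting adversarial examples, because the designer knows the original input and how it was modified.

Their theorem bounds the generalization gap of the verifier on pairs of natural inputs. It leaves open the question behind the proposal: **how much observational data is needed before a verified perturbation can be trusted?** The candidates need not resemble the data, they are chosen to pass the verifier, and their outcomes are never observed. Each training label, moreover, is a single draw from an unknown probability.

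The closest theory is PQ learning (Goldwasser et al., 2020), in which a classifier may abstain on an arbitrary test set but must rarely abstain on natural data. For noise-free labels and VC dimension $v$, test error $\eta$ is attainable with rejection rate $\tilde O(v/(n\eta))$. Kalai and Kanade (2021) refine this and also treat linear regression. In both papers the test points are fixed before the rejection rule is chosen. Adaptive adversaries are handled by Goel et al. (2023) and Blanchard et al. (2026), who use noise-free labels of adversarial points, and by Montasser et al. (2021), whose attacks preserve the label. Hegazy et al. (2026) give stopping rules that control false discoveries in generator–verifier loops. To our knowledge, no earlier result determines the sample complexity of verification for each model family under label noise, even for a fixed test distribution.

We make three contributions.

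<u>A Characterization for Every Family</u>: One combinatorial quantity determines the sample complexity of verification up to logarithmic factors (Theorem 2.2). The guarantee holds for each individual. It does not depend on the number of classes, and it needs no smoothness, noise condition or overlap between candidates and data.

<u>Confidence Sets That Survive Unions</u>: From noisy labels we construct a set of models that contains the truth and in which *every* union of $m$ members is accurate (Theorem 2.4). Its sample size is optimal up to logarithms. The standard choice, the Rashomon set of models with low empirical risk, can need $m^2$ in place of $m$ (Proposition 4.1).

<u>The Value of Knowing the Generator</u>: We quantify the advantage that Friedbaum et al. anticipated. For linear boundaries in $\mathbb R^d$, a verifier that can rerun the generator needs $\tilde O(d/(\eta\beta^2))$ examples. For a verifier that cannot, no bound in terms of $d$ exists, even when $d=2$ (Corollary 2.3).

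The results are statistical. The input space is finite but arbitrarily large, and the training rule is not claimed to be computationally efficient.

## 2. Trustworthy Verification

**Problem Setting and Goals:** Let $\mathcal X$ be finite, and let $(\mathbf x,C)\sim\mathcal D$ with $C\in\{1,\dots,k\}$. Fix a nonempty proper subset $\mathcal W$ of desirable classes and a level $p\in(0,1)$. Write
$$Y=\mathbb 1[C\in\mathcal W],\qquad \theta(\mathbf x)=\mathbb P(Y=1\mid \mathbf x).$$
We regard $\mathcal D$ as specifying $\theta$ on all of $\mathcal X$. A perturbation $\tilde{\mathbf x}$ reaches the target if $\theta(\tilde{\mathbf x})\ge p$. For this target set, the divergence tolerance in the definition of TAP only changes the value of $p$. As in that framework, causal restrictions are placed in the actionable set $\mathcal A(\mathbf x)$, and $d_{\mathcal X}$ is the cost of a change.

**Model Family:** The *failure set* is
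$$N^*=\{\mathbf x:\theta(\mathbf x)<p\}.$$
We are given a family $\mathcal N$ of subsets of $\mathcal X$ that contains $\emptyset$ and at least one other set. We call $\mathcal D$ *admissible* if $N^*\in\mathcal N$. Only the boundary of the target is modeled, and $\theta$ is arbitrary on either side of it.

Let $\mathcal N^{(m)}$ consist of the unions of at most $m$ members of $\mathcal N$, and put
$$u_m=\mathrm{VC}(\mathcal N^{(m)}),\qquad u_\infty=\max_m u_m .$$
Blumer et al. (1989) show that $a$-fold unions from a family of VC dimension $v\geq1$ have VC dimension at most $2av\log_2(3a)$. Hence
$$u_{am}\le 2a\log_2(3a)\,u_m. \tag{1}$$

**Cost of Rejection:** A verifier that rejects everything is safe but useless. We charge it for each natural input it rejects, in proportion to the amount by which that input exceeds the target:
$$w(\mathbf x)=\max\{\theta(\mathbf x)-p,0\},\qquad \mathrm{val}(R)=\mathbb E_{\mathcal D}\big[w(\mathbf x)\mathbb 1[\mathbf x\in R]\big].$$
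If the rejected set has value at most $\beta$, then the rejected natural inputs with $\theta\ge p+\gamma$ have probability at most $\beta/\gamma$.

**Generators and Verifiers:** We identify a verifier with the set $V\subseteq\mathcal X$ that it accepts. A *generator* $G$ is any randomized map from sets $V$ to $V\cup\{\bot\}$, where $\bot$ means that no advice is given. The individual, the costs, the classifier and any number of restarts are all part of $G$.

A *verification procedure* first trains on $n$ independent examples. Given $G$, it may then *rehearse* by calling $G$ on sets of its choice, without receiving any labels. Finally it commits to a set $V$, and a fresh run $G(V)$ produces the advice. The procedure is *blind* if its choice of $V$ makes no use of $G$.

**Definition 2.1.** A procedure is *$(\eta,\beta,\delta)$-trustworthy* if, for every admissible $\mathcal D$, with probability at least $1-\delta$ over training, every generator $G$ satisfies

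1. $\mathbb P\big(G(V)\in N^*\big)\le\eta$,
2. $\mathbb E\,\mathrm{val}(\mathcal X\setminus V)\le\beta$.

Here the probability and expectation are over the randomness used after training. Let $n^*$ be the least sample size of such a procedure, and let $n^*_{\rm blind}$ be the least sample size of a blind one.

The generator is quantified last, so it may depend on the training data and on $\mathcal D$. It may also serve a single person. Condition 1 is therefore a guarantee for each individual.

**Theorem 2.2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for every $\mathcal X$ and $\mathcal N$. Let $0<\eta,\delta\le 1/32$, $0<\beta\le(1-p)/32$ and $m=\lceil1/\eta\rceil$. Then*
$$c_1\,p(1-p)\,\frac{u_m}{\beta^2}\;\le\; n^*\;\le\; c_2\,\frac{u_m}{\beta^2}\,\ln^4\!\Big(\frac m\beta\Big)\ln\frac1\delta .$$
*The upper bound uses $O(\eta^{-1}\log|\mathcal N|)$ rehearsals. The lower bound holds even if the procedure must serve only one fully known generator, which draws a single candidate from a fixed distribution.*

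Thus a generator that optimizes against the verifier costs only logarithmically more data than the hardest fixed distribution shift. The same arguments settle the blind case.

**Corollary 2.3.** *The same bounds hold for $n^*_{\rm blind}$ with $m=\max\{2,u_\infty\}$, in which case $u_m=u_\infty$.*

For a fixed individual, the test of Friedbaum et al. is blind, since both of its networks are trained without reference to the generator. The lower bound applies whatever their architecture. Blind verification is a noisy, one-sided form of reliable learning (Rivest and Sloan, 1988; Wiener and El-Yaniv, 2015). The number $u_\infty$ is a one-sided form of the star number, which governs the noise-free case (Hanneke, 2016).

**A Confidence Set for Unions:** The main step behind both upper bounds does not involve the generator.

**Theorem 2.4.** *Let $m\ge2$ and $\beta,\delta\in(0,1/2]$. There is a randomized rule that takes*
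$$O\Big(\frac{u_m}{\beta^2}\ln^4\!\Big(\frac m\beta\Big)\ln\frac1\delta\Big)$$
*examples and returns $\mathcal C\subseteq\mathcal N$ such that, for every admissible $\mathcal D$, with probability at least $1-\delta$,*
$$N^*\in\mathcal C\qquad\text{and}\qquad \mathrm{val}(N_1\cup\dots\cup N_m)\le\beta\quad\text{for all }N_1,\dots,N_m\in\mathcal C. \tag{2}$$

With deterministic labels this is easy. Keep the sets that contain no positive example. Their unions contain none either, so the usual VC bound applies. With noise, $N^*$ itself contains positive examples, so every candidate must be allowed some slack. The slack adds up over a union, and the usual argument needs order $m^2u_1/\beta^2$ examples.

We instead place a prior on $\mathcal D$ and follow the posterior probability that a point lies in $N^*$. On the points where this probability is at most $1/r$, the set $N^*$ has entropy only $\tilde O(u_m/r)$. A label at a point with probability about $1/r$ and expected margin $g$ reveals at least of order $g^2/r$ of that entropy. The factors of $r$ cancel, so each halving of the probability costs about $u_m/g^2$ labels, however small the probability has become. After $\log_2m$ halvings we obtain a credible set, and the minimax theorem removes the prior. The full proof is in Appendix A.1.

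The entropy bound is a variant of the inequalities of Gilmer (2022) and Sawin (2022) for union-closed families. Brakensiek and Guruswami (2025) combined those inequalities with the VC dimension of the union closure to sparsify codes. Charging statistical loss to information gain follows Russo and Van Roy (2016), and removing the prior by duality follows Bubeck et al. (2015).

**Remark 2.5.** The general target sets of Friedbaum et al. also cap the probability of a set of undesirable classes. This is a lower bound on the probability of the complementary classes. If the failure set of each constraint lies in $\mathcal N$, apply Theorem 2.4 to both, and run Algorithm 1 below on the union of the two families with $\eta/2$. By (1), the upper bound of Theorem 2.2 persists, with $w$ the smaller of the two margins.

## 3. Generating Verified Perturbations

**Two Step Method:** Step 1 uses the data once to build $\mathcal C$. Step 2 uses $\mathcal C$ to serve any number of generators.

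**Solving Step 1:** Apply Theorem 2.4 with $m=\lceil1/\eta\rceil$ and with $\beta/6$ in place of $\beta$.

**Solving Step 2:** We let the members of $\mathcal C$ vote, using the multiplicative weights of Littlestone and Warmuth (1994). A model gains weight whenever the generator returns a point that the model regards as a failure.

> **Algorithm 1: Verification by Rehearsal**
>
> **Input:** family $\mathcal C$, generator $G$, level $\eta$. If $\mathcal C$ is empty, accept nothing.
>
> 1. Set $K=\lceil 2\eta^{-1}\log_2|\mathcal N|\rceil$ and draw $\tau$ uniformly from $\{1,\dots,K\}$.
> 2. Give every $N\in\mathcal C$ weight $1$.
> 3. For $t=1,\dots,\tau$:
>    - Let $\mu_t$ be the distribution on $\mathcal C$ proportional to the weights.
>    - Set $V_t=\{\mathbf z:\mu_t(\{N:\mathbf z\in N\})\le\eta/3\}$ and $\tilde{\mathbf x}_t=G(V_t)$.
>    - Double the weight of every $N$ that contains $\tilde{\mathbf x}_t$.
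> 4. Return $\tilde{\mathbf x}_\tau$. The earlier calls are the rehearsals, and $V=V_\tau$.

**Lemma 3.1.** *Suppose that $\mathcal C$ satisfies (2) with $m=\lceil1/\eta\rceil$ and bound $\beta/6$. Then, for every generator, $\mathbb P(\tilde{\mathbf x}_\tau\in N^*)\le\eta$, and $\mathrm{val}(\mathcal X\setminus V_t)\le\beta$ in every round.*

The proof is in Appendix A.2.

**Cost of the Advice:** Verified advice can also be cheap. Let $P$ be a distribution of applicants that we can sample without labels. Let $G$ draw $\mathbf x\sim P$ and return the cheapest point of $\mathcal A(\mathbf x)\cap V$, if there is one.

**Corollary 3.2.** *Assume the hypothesis of Lemma 3.1, and let $\gamma,\rho>0$. Let $\pi$ be any policy with $\pi(\mathbf x)\in\mathcal A(\mathbf x)$, $\theta(\pi(\mathbf x))\ge p+\gamma$, and $P(\pi(\mathbf x)=\mathbf z)\le\rho\,\mathcal D(\mathbf x=\mathbf z)$ for all $\mathbf z$. With probability at least $1-\eta-\rho\beta/\gamma$, Algorithm 1 returns a point $\tilde{\mathbf x}\in\mathcal A(\mathbf x)$ with*
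$$\theta(\tilde{\mathbf x})\ge p\qquad\text{and}\qquad d_{\mathcal X}(\mathbf x,\tilde{\mathbf x})\le d_{\mathcal X}(\mathbf x,\pi(\mathbf x)).$$

The algorithm is not told $\pi$, $\rho$ or $\gamma$. If no such policy exists, false advice still has probability at most $\eta$.

## 4. Examples and Comparisons

**Model Families:** By (1), $u_m=O(u_1m\log m)$. The table gives the resulting bounds for fixed $p$ and worst-case $\mathcal X\subset\mathbb R^d$.

| Region where $\theta\ge p$ | With rehearsal | Blind |
|---|---|---|
| Axis-parallel box | $\tilde O(d/\beta^2)$ | $\tilde O(d/\beta^2)$ |
| Halfspace, $d\ge4$ | $\tilde\Theta(d/(\eta\beta^2))$ | unbounded |
| Defined by a ReLU network with $M$ weights and depth $Q$ | $\tilde O(MQ/(\eta\beta^2))$ | unbounded if it can express planar halfspaces |
| Arbitrary | $\tilde\Theta(\lvert\mathcal X\rvert/\beta^2)$ | $\tilde\Theta(\lvert\mathcal X\rvert/\beta^2)$ |

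Boxes are closed under intersection, so $u_\infty\le2d$. For halfspaces with $d\ge4$, Csikós et al. (2018) give point sets with $u_m=\Omega(dm\log m)$. For networks, $u_1=O(MQ\log M)$ (Bartlett et al., 2019). If $\mathcal X$ lies on a circle, halfplanes cut out every singleton, so $u_\infty=|\mathcal X|$. The last row shows that some modeling assumption is unavoidable.

**Comparison with Rashomon Sets:** Recent recourse methods seek validity across a set of competing models (Jabbari, 2026), typically those with low empirical risk (Turbal et al., 2025). For $p=1/2$, call a rule a *Rashomon rule* if it returns all $N\in\mathcal N$ for which the classifier $\mathbb 1[\mathbf x\notin N]$ has empirical error at most some threshold. The threshold may depend on the data in any way.

**Proposition 4.1.** *Let $p=1/2$, $m\ge512$ and $\beta\le1/16$. There is a family with $u_m=m$ on which every Rashomon rule that achieves (2) with probability $31/32$, for all admissible $\mathcal D$, needs $\Omega(m^2/\beta^2)$ examples.*

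Theorem 2.4 needs $\tilde O(m/\beta^2)$ examples on the same family.

**Concluding Remarks & Future Work:** The data needed to trust a perturbation is governed by the VC dimension of $1/\eta$-fold unions when the generator can be rerun, and of arbitrary unions when it cannot. The exact logarithmic factors remain open. Our lower bound uses probabilities close to $p$, so noise conditions may improve the dependence on $\beta$. It also remains to find an efficient replacement for the minimax rule in Step 1.

## Impact Statement

These guarantees concern conditional probabilities under a correctly specified boundary, and they do not establish causation. The limit on false advice holds for each person, but the limit on rejection is a population average. A small group could therefore be refused advice disproportionately often.

## A. Appendix

The proofs appear in the following order.

- A.1 Proof of Theorem 2.4 (confidence sets for unions)
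- A.2 Proofs of the upper bounds (verification by rehearsal)
- A.3 Proofs of the lower bounds
- A.4 Proof of Proposition 4.1 (Rashomon sets)

Entropy $H$ and mutual information $I$ are in nats, and $h$ is the binary entropy function.

### A.1 Proof of Theorem 2.4 (Confidence sets for unions)

Until the last paragraph, assume that $m=2^J$ with $J\ge1$. Write $u=u_m$, let $n\ge u$ be a multiple of $J$, and put
$$L=\ln(3emn/u).$$
Then $L\ge1$ and $J\le2L$. By Sauer's lemma, $\mathcal N^{(m)}$ induces at most $e^{uL}$ patterns on any sequence of at most $3n$ points.

**Lemma A.1 (Sparse sets have little entropy).** *Fix $\mathbf x_1,\dots,\mathbf x_{3n}$ and an integer $1\le r\le m$. Let $N$ be a random member of $\mathcal N$, and let $b_i=\mathbb 1[\mathbf x_i\in N]$. If $\mathbb E b_i\le1/r$ for every $i$ in an index set $\Lambda$, then*
$$H(b_\Lambda)\le 7uL^2/r .$$

*Proof.* All indices below range over $\Lambda$. Let $a_i=\mathbb P(b_i=1\mid b_{<i})$, so that $\mathbb Ea_i\le1/r$. Take $r$ independent copies $(b^j,a^j)$, and let $o$ be the coordinatewise OR of $b^1,\dots,b^r$. It is a pattern of $\mathcal N^{(m)}$, so $H(o)\le uL$.

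Given the earlier coordinates of all the copies, $o_i=0$ has probability $\Pi_i=\prod_j(1-a_i^j)$. Conditioning reduces entropy, so $H(o)\ge\sum_i\mathbb E\,h(\Pi_i)$. Since $\ln\frac1{1-a}\ge a$,
$$h(\Pi_i)\ge\Pi_i\ln\frac1{\Pi_i}\ge\sum_{j=1}^r a_i^j(1-a_i^j)\prod_{l\ne j}(1-a_i^l).$$
By independence, the product over $l\neq j$ has expectation at least $(1-1/r)^{r-1}\ge1/e$. (It equals $1$ when $r=1$.) Therefore
$$\sum_i\mathbb E[a_i(1-a_i)]\le euL/r .$$

For $0<\zeta\le1$, Gibbs' inequality against $\mathrm{Ber}(\zeta/(1+\zeta))$ gives $h(a)\le a\ln(1/\zeta)+\zeta$. By symmetry of $h$ and $\min\{a,1-a\}\le2a(1-a)$,
$$h(a)\le2a(1-a)\ln(1/\zeta)+\zeta.$$
Taking $\zeta=u/(3nm)$ yields
$$H(b_\Lambda)=\sum_i\mathbb E\,h(a_i)\le\frac{2euL^2}{r}+\frac um\le\frac{7uL^2}{r}.\qquad\square$$

**The Bayesian experiment.** Fix a finitely supported prior on admissible distributions. Draw $\mathcal D$ from it, and then draw $(\mathbf x_i,Y_i)_{i\le3n}$ independently from $\mathcal D$. The objects $N^*$, $w$ and $\mathrm{val}$ are now random. Define
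$$b_i=\mathbb 1[\mathbf x_i\in N^*],\qquad w_i=w(\mathbf x_i),\qquad \mathcal F_t=\sigma(\mathbf x_1,\dots,\mathbf x_{3n},Y_1,\dots,Y_t),$$
$$q_i(t)=\mathbb E[b_i\mid\mathcal F_t],\qquad g_i(t)=\mathbb E[w_i\mid\mathcal F_t].$$

**Lemma A.2 (Information in one label).** *On each atom of $\mathcal F_t$, the mutual information between $b_{t+1}$ and $Y_{t+1}$ is at least $2q_{t+1}(t)\,g_{t+1}(t)^2$.*

*Proof.* Condition on the atom and drop the indices. If $q=0$ there is nothing to prove, and if $q=1$ then $g=0$. So assume $0<q<1$.

Given $\mathcal D$ and $\mathcal F_t$, the label $Y$ has mean $\theta(\mathbf x)$. This is below $p$ when $b=1$, in which case $w=0$. It equals $p+w$ when $b=0$. Hence
$$\mathbb E[Y\mid b=1]\le p,\qquad \mathbb E[Y\mid b=0]=p+\frac g{1-q}.$$
By Pinsker's inequality,
$$I(b;Y)\ge2\,\mathrm{Var}(\mathbb E[Y\mid b])\ge2q(1-q)\frac{g^2}{(1-q)^2}\ge2qg^2.\qquad\square$$

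**Lemma A.3 (Repeated halving).** *There is a time $t^*\in[n,2n]$, depending on the prior but not on the sample, such that for every $i>2n$,*
$$\mathbb E\big[g_i(t^*)\min\{1,m\,q_i(t^*)\}\big]\le JL\sqrt{7u/n}.$$

*Proof.* Put $\ell=n/J$ and $t_0=n$. We choose deterministic times $t_1\le\dots\le t_J<2n$ in turn. Given $t_{s-1}$, let
$$\Lambda_s=\{i\le3n:\ q_i(t_{s-1})\le2^{-(s-1)}\}.$$
This set is $\mathcal F_{t_{s-1}}$-measurable. Apply Lemma A.1 with $r=2^{s-1}$ on each atom of $\mathcal F_{t_{s-1}}$. The chain rule then gives
$$\sum_{t=t_{s-1}}^{t_{s-1}+\ell-1}I(b_{\Lambda_s};Y_{t+1}\mid\mathcal F_t)\le H(b_{\Lambda_s}\mid\mathcal F_{t_{s-1}})\le\frac{7uL^2}{2^{s-1}}.$$
Let $t_s$ index the smallest term of the sum. When $t_s+1\in\Lambda_s$, the vector $b_{\Lambda_s}$ includes $b_{t_s+1}$. Lemma A.2 therefore gives, for $i=t_s+1$,
$$\mathbb E\big[\mathbb 1[i\in\Lambda_s]\;2^s q_i(t_s)\,g_i(t_s)^2\big]\le\frac{7uL^2}{\ell}. \tag{3}$$
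Exchanging example $t_s+1$ with any later example preserves the joint law of $\mathcal D$ and the sample, and it leaves the first $t_s$ examples in place. Thus (3) holds for every $i>t_s$.

Fix $i>2n$. Let $\sigma$ be the first $s\in\{1,\dots,J-1\}$ with $q_i(t_s)>2^{-s}$, and let $\sigma=J$ if there is none. Then $i\in\Lambda_\sigma$. Define
$$\psi_s=\mathbb 1[\sigma=s]\,\min\{1,2^sq_i(t_s)\},$$
which is $\mathcal F_{t_s}$-measurable. We have
$$\min\{1,m\,q_i(t_J)\}\le\sum_{s=1}^J\psi_s\le1,$$
because the sum equals $1$ if $\sigma<J$ and equals the left side if $\sigma=J$. The tower property, Cauchy–Schwarz and (3) now give
$$
\begin{aligned}
\mathbb E\big[g_i(t_J)\min\{1,mq_i(t_J)\}\big]
&=\mathbb E\big[w_i\min\{1,mq_i(t_J)\}\big]\\
&\le\sum_s\mathbb E[w_i\psi_s]=\sum_s\mathbb E[g_i(t_s)\psi_s]\\
&\le\Big(\sum_s\mathbb E\psi_s\Big)^{1/2}\Big(\sum_s\mathbb E[\psi_s\,g_i(t_s)^2]\Big)^{1/2}
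\le\Big(\frac{7JuL^2}{\ell}\Big)^{1/2}.
\end{aligned}
$$
Take $t^*=t_J$. $\square$

From now on write $\mathcal F$, $q_i$ and $g_i$ for the values at time $t^*$. The next lemma passes from the sample points to the population. Define
$$\nu(R)=\frac1n\sum_{i>2n}g_i\,\mathbb 1[\mathbf x_i\in R].$$

**Lemma A.4.** $\displaystyle\ \mathbb E\max_{U\in\mathcal N^{(m)}}|\mathrm{val}(U)-\nu(U)|=O\big(\sqrt{uL/n}\big).$

*Proof.* Define
$$A(U)=\frac1n\sum_{i>2n}w_i\mathbb 1[\mathbf x_i\in U],\qquad 
\hat A(U)=\max_{N\in\mathcal N}\frac1n\sum_{i\le n}(Y_i-p)\mathbb 1[\mathbf x_i\in U\setminus N].$$
Admissibility gives
$$\mathrm{val}(U)=\max_{N\in\mathcal N}\mathbb E_{\mathcal D}\big[(Y-p)\mathbb 1[\mathbf x\in U\setminus N]\big],$$
with the maximum attained at $N^*$.

We use a standard consequence of symmetrization and Massart's lemma (Mohri et al., 2018). If a class of $[-1,1]$-valued functions has at most $e^{a}$ restrictions to any $n$ points, with $a\ge1$, then the expected maximal gap between its empirical and true means is $O(\sqrt{a/n})$. Conditionally on $\mathcal D$, both classes above satisfy this with $a=2uL$. Hence $\mathbb E\max_U|A-\mathrm{val}|$ and $\mathbb E\max_U|\hat A-\mathrm{val}|$ are both $O(\sqrt{uL/n})$.

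Since $t^*\ge n$, the function $\hat A$ is $\mathcal F$-measurable. Also $\nu(U)=\mathbb E[A(U)\mid\mathcal F]$ for each fixed $U$. Therefore
$$\max_U|\nu-\hat A|\le\mathbb E\big[\max_U|A-\hat A|\ \big|\ \mathcal F\big].$$
Taking expectations and applying the triangle inequality finishes the proof. $\square$

**A credible set.** Let
$$\nu_0(N)=\frac1n\sum_{i>2n,\ q_i\le1/m}g_i\mathbb 1[\mathbf x_i\in N],\qquad 
\bar\nu=\mathbb E[\nu_0(N^*)\mid\mathcal F]=\frac1n\sum_{i>2n,\ q_i\le1/m}g_iq_i,$$
and set
$$\mathcal C=\{N\in\mathcal N:\nu_0(N)\le20\bar\nu\}.$$
For the given prior, this is a function of the sample. By Markov's inequality given $\mathcal F$, we have $\mathbb P(N^*\notin\mathcal C)\le1/20$. (If $\bar\nu=0$, then $\nu_0(N^*)=0$ almost surely.)

Every union $U$ of at most $m$ members of $\mathcal C$ satisfies
$$\nu(U)\le\frac1n\sum_{i>2n,\ q_i>1/m}g_i+20m\bar\nu\le\frac{20}n\sum_{i>2n}g_i\min\{1,mq_i\}.$$
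By Lemmas A.3 and A.4, the largest value of such a union has expectation $O(L^2\sqrt{u/n})$. A second use of Markov's inequality shows that, with probability at least $9/10$, the family $\mathcal C$ satisfies (2) with $\beta$ replaced by
$$\beta_0=c_3L^2\sqrt{u/n}.$$
The constant $c_3$ is absolute, and in particular it does not depend on the prior. Call this event *success*.

**Removing the prior.** There are finitely many deterministic rules from samples of size $3n$ to subfamilies of $\mathcal N$. We have shown that, for each finitely supported prior, one of them succeeds with probability at least $9/10$.

Fix any finite set of admissible distributions. By von Neumann's minimax theorem, some mixture of rules succeeds with probability at least $9/10$ under each of them. The mixtures form a compact simplex, and each distribution imposes a closed condition. Hence a single mixture succeeds with probability at least $9/10$ under every admissible distribution.

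**Raising the confidence.** Run this mixture independently on $B=\lceil23\ln(1/\delta)\rceil$ fresh samples, obtaining $\mathcal C_1,\dots,\mathcal C_B$. Let $\mathcal C$ consist of the sets that lie in at least $3B/4$ of these families. By Hoeffding's inequality, at least $3B/4$ runs succeed with probability at least $1-\delta$. In that case $N^*\in\mathcal C$, and every member of $\mathcal C$ belongs to at least $B/2$ successful families.

Take $N_1,\dots,N_m\in\mathcal C$, with union $U$. For each successful run $a$, let $U_a$ be the union of those $N_j$ that lie in $\mathcal C_a$. Then $\mathrm{val}(U_a)\le\beta_0$. Every point of $U$ lies in at least $B/2$ of the sets $U_a$, so $\mathrm{val}(U)\le2\beta_0$.

**Choosing the sample size.** For general $m\ge2$, use the construction for the largest power of two $m_0\le m$. The argument needs only an upper bound on $u_{m_0}$, so we may keep $u=u_m$. A union of $m$ sets splits into two unions of at most $m_0$ sets, so its value is at most $4\beta_0$.

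Take $n=c_4u\beta^{-2}\ln^4(m/\beta)$, rounded up to a multiple of $J$. Then $L=O\big((1+\ln c_4)\ln(m/\beta)\big)$, so $4\beta_0\le\beta$ once the absolute constant $c_4$ is large enough. The total number of examples is $3nB$. $\blacksquare$

### A.2 Proofs of the upper bounds (Verification by rehearsal)

**Proof of Lemma 3.1.** Imagine running all $K$ rounds, independently of $\tau$. Let $F$ count the rounds with $\tilde{\mathbf x}_t\in N^*$. Each $\tilde{\mathbf x}_t$ is either $\bot$ or a point of $V_t$, so each round multiplies the total weight by at most $1+\eta/3$. The final weight of $N^*$ is $2^F$. Hence $2^F\le|\mathcal N|e^{\eta K/3}$, and
$$F\le\log_2|\mathcal N|+\frac{\eta K}{3\ln2}\le\eta K .$$
Thus $\mathbb P(\tilde{\mathbf x}_\tau\in N^*)=\mathbb EF/K\le\eta$.

Now fix a round and the distribution $\mu_t$. Let $U$ be the union of $3m$ independent draws from $\mu_t$. By (2) and subadditivity, $\mathrm{val}(U)\le\beta/2$. Each point outside $V_t$ lies in $U$ with probability at least $1-(1-\eta/3)^{3m}\ge1/2$. Therefore
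$$\mathrm{val}(\mathcal X\setminus V_t)\le2\,\mathbb E\,\mathrm{val}(U)\le\beta.\qquad\blacksquare$$

Together with Theorem 2.4, this proves the upper bound of Theorem 2.2.

**Upper bound of Corollary 2.3.** Write any union of members of $\mathcal C$ using a minimal subfamily. Each member of that subfamily has a point that lies in no other member. These points are shattered by unions, so the subfamily has at most $u_\infty$ members. The same argument applied to $\mathcal N$ shows that $u_m=u_\infty$ for $m\ge u_\infty$.

Apply Theorem 2.4 with $m=\max\{2,u_\infty\}$, and accept $V=\mathcal X\setminus\bigcup_{N\in\mathcal C}N$. On the event (2), we have $V\cap N^*=\emptyset$ and $\mathrm{val}(\mathcal X\setminus V)\le\beta$. $\blacksquare$

**Proof of Corollary 3.2.** The final applicant is independent of $V$, and
$$P(\pi(\mathbf x)\notin V)\le\rho\,\mathcal D\big(\mathbf x\notin V,\ w(\mathbf x)\ge\gamma\big)\le\rho\beta/\gamma.$$
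Whenever $\pi(\mathbf x)\in V$, the generator returns an actionable point of no greater cost. By Lemma 3.1, the returned point lies in $N^*$ with probability at most $\eta$. $\blacksquare$

### A.3 Proofs of the lower bounds

**Theorem 2.2.** Let $r=\lfloor1/(32\eta)\rfloor\ge1$, $v=u_r$ and $\gamma=32\beta$. Choose a set $Z$ of size $v$ that is shattered by $\mathcal N^{(r)}$. The generator draws a uniform point of $Z$ and returns it if it is accepted. Since this generator is fixed, $V$ is a function of the sample and of independent randomness.

For each $S\subseteq Z$, choose $N_1,\dots,N_r\in\mathcal N$ with $Z\cap\bigcup_jN_j=S$. Partition $S$ into sets $S_j\subseteq N_j$. For small $\xi>0$, let $\mathcal D_{S,j}$ have the uniform marginal on $Z$, and let
$$\theta=\begin{cases}p-\xi&\text{on }N_j,\\ p+\gamma&\text{on }Z\setminus S,\\ p&\text{elsewhere.}\end{cases}$$
Only two fixed classes are used, one in $\mathcal W$ and one outside it. The failure set is exactly $N_j$, so $\mathcal D_{S,j}$ is admissible.

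Under $\mathcal D_{S,j}$, false advice has probability at least $\mathbb E|V\cap S_j|/v$, and $\mathrm{val}(\mathcal X\setminus V)=\gamma|Z\setminus(S\cup V)|/v$. Allowing for the event of probability $\delta$ on which training fails, Definition 2.1 gives
$$\mathbb E|V\cap S_j|\le\eta v+\delta|S_j|,\qquad \mathbb E|Z\setminus(S\cup V)|\le(\beta/\gamma+\delta)v .$$

As $\xi\to0$, the law of the sample converges to a law $P_S$ that does not depend on $j$. Both inequalities pass to the limit. Summing the first over $j$ gives
$$\mathbb E_{P_S}|V\cap S|\le(r\eta+\delta)v\le\frac v{16},\qquad \mathbb E_{P_S}|Z\setminus(S\cup V)|\le\frac v{16}. \tag{4}$$
Thus $Z\setminus V$ estimates $S$ with expected Hamming error at most $v/8$, for every $S$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that the worst-case expected Hamming error is at least $\frac v2(1-\Delta)$. Here $\Delta$ is the largest total variation distance between $P_S$ and $P_{S'}$ over sets that differ in one point. Hence $\Delta\ge3/4$. On the other hand, Pinsker's inequality gives
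$$2\Delta^2\le\frac nv\,\mathrm{KL}\big(\mathrm{Ber}(p+\gamma)\,\|\,\mathrm{Ber}(p)\big)\le\frac{n\gamma^2}{v\,p(1-p)} .$$
Therefore $n\ge p(1-p)v/(32\beta)^2$. Finally, $m\le32(r+1)\le64r$, so (1) gives $u_m=O(v)$. $\blacksquare$

**Corollary 2.3.** Repeat the construction with $v=u_\infty$ and with $r$ large enough that $u_r=u_\infty$. For $\mathbf z\in S_j$, consider the generator that proposes only $\mathbf z$. Under $\mathcal D_{S,j}$, Definition 2.1 gives $\mathbb P(\mathbf z\in V)\le\eta+\delta$.

A blind procedure has the same law of $V$ for every generator. We may therefore let $\xi\to0$ and sum over $\mathbf z\in S$, which gives the first inequality in (4). The rest of the proof is unchanged. $\blacksquare$

### A.4 Proof of Proposition 4.1 (Rashomon sets)

Let $\mathcal X=\{\mathbf z_0,\dots,\mathbf z_m\}$, and let $\mathcal N$ consist of $\emptyset$ and the singletons. Then $u_m=m$. Give $\mathbf z_0$ mass $1/2$ and $\theta(\mathbf z_0)=1/2-\xi$. Give every other point mass $1/(2m)$ and $\theta=1/2+\gamma$, where $\gamma=8\beta$. For $\xi>0$ we have $N^*=\{\mathbf z_0\}$.

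Let $\Sigma_j=\sum_{i\le n}(2Y_i-1)\mathbb 1[\mathbf x_i=\mathbf z_j]$. The number of training errors of $\{\mathbf z_j\}$ equals $\Sigma_j$ plus a term that does not depend on $j$. Suppose that $1\le n\le m^2/(1024\gamma^2)$, and first set $\xi=0$.

The variable $\Sigma_0$ is symmetric, with $\mathbb E\Sigma_0^2=n/2$ and $\mathbb E\Sigma_0^4\le3n^2/4$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\Sigma_0\ge\sqrt{n/8}\big)\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13=\tfrac3{32}.$$
For $j\ge1$ we have $\mathbb E\Sigma_j^2\le n/(2m)+n^2\gamma^2/m^2$, so
$$\mathbb P\big(\Sigma_j>\sqrt{n/8}\big)\le\frac4m+\frac{8n\gamma^2}{m^2}\le\frac1{64}.$$
By Markov's inequality, more than half of these $m$ events occur with probability at most $1/32$. Hence, with probability at least $1/16$, at least $m/2$ indices $j\ge1$ have $\Sigma_j\le\Sigma_0$. By continuity, this probability still exceeds $1/32$ for small $\xi>0$.

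On that event, any Rashomon set that contains $N^*$ also contains those singletons. Their union has value at least $\gamma/4=2\beta$, so (2) fails. The same failure is certain when $n=0$. Thus $n>m^2/(256\beta)^2$ is necessary. $\blacksquare$
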